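# THE LIMITS OF VARIATIONAL INEQUALITIES WITH A NONSYMMETRIC LINEAR OPERATOR. APPLICATION TO THE OPTIMAL CONTROL OF OBSTACLE PROBLEMS FOR ELLIPTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all weak limits of the solution maps of variational inequalities in a separable infinite-dimensional Hilbert space, when the coercive linear operator $A$ is fixed and the convex functional varies arbitrarily. They are the maps $(A+\beta)^{-1}$, where $\beta$ is maximal monotone and satisfies explicit inequalities. These depend only on an angle $\theta(A)$ measuring the noncompactness of the skew part of $A$. The optimal control problem with $n$ loads, posed over all convex functionals, is solvable for all loads and all coercive weakly lower semicontinuous costs if and only if $n\theta(A)\le\pi$. We also find the limits when $A$ varies among uniformly bounded, uniformly coercive operators. Finally, for systems of at least two equations in dimension at least three, we obtain the exact $L_2$-relaxation of the obstacle problem controlled by one obstacle and by a coefficient matrix on which no uniform upper bound is imposed.

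## Introduction

Lovíšek [12] proved the existence of optimal controls for the variational inequality
$$\langle Au-f,v-u\rangle+\Phi(v)-\Phi(u)\ge0\quad\text{for all }v\in V. \tag{0.1}$$
Here $A$ is linear and coercive but need not be symmetric, and the convex functional $\Phi$ incorporates the constraint. His hypotheses make the operators converge in norm, and the functionals in the sense of Mosco [14], along a minimizing sequence. We ask what becomes of (0.1), and of the existence theorem, without these hypotheses.

For a fixed symmetric operator, $\Gamma$-convergence shows that the limit is again of the form (0.1); see [2]. For scalar obstacles it was described by Dal Maso and Longo [8] and by Attouch and Picard [3]. Dal Maso and Murat [9] treated linear nonsymmetric Dirichlet problems in varying domains. Recent work on obstacle problems uses Mosco convergence of the sets [5] or $H$-convergence of bounded coefficients [16]. Compactness results for monotone operators, such as [17], place the limits in a larger class but do not say which members of that class occur. The closest exact closure theorem known to us is that of Camar-Eddine and Seppecher [7] for three-dimensional elasticity, where the problem is linear and symmetric.

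We find the exact closure in the nonlinear, nonsymmetric case. It is governed by a condition lying between cyclic monotonicity and monotonicity. In Section 1 the operator is fixed, on a separable infinite-dimensional Hilbert space. Theorem 1 describes all limits and shows that the class (0.1) is closed precisely when $A-A^*$ is compact. Theorem 2 gives the sharp bound on the number of loads for which an optimal $\Phi$ always exists. In Section 2 the operator varies too.

In Section 3 we realize these limits, in $L_2$, by ordinary obstacle problems. This requires systems with at least two components. We work in dimension at least three, with coefficients that are not uniformly bounded. When the skew part of the coefficients is unrestricted, every maximal monotone $\beta$ appears.

Several ideas are borrowed. We use Rockafellar's theorem [15], and the angle $\pi/n$ for linear $n$-cyclically monotone maps is due to Asplund [1]. Representations of monotone maps by means of additional variables go back to Krauss [11]; see also [10]. Matrices with the sign pattern of Definition 1 are the multipliers of stability theory [18], and Ball [4] used duality between Markov chains and Hilbert space configurations. Producing nonlocal interactions by thin stiff fibres is an idea of Khruslov, developed in [7].

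## 1. Problem Statement and Main Result

### 1.1. On cyclic monotonicity within an angle.

Let $V$ be a real, separable, infinite-dimensional Hilbert space. For a real square matrix $L$ we write $L^s$ and $L^a$ for its symmetric and skew parts, and $L:c=\sum L_{jk}c_{jk}$. The order of Hermitian matrices is denoted by $\succeq$. For $u\in V^n$ and $p\in(V^*)^n$ put
$$L[p,u]=\sum_{j,k=1}^nL_{jk}\langle p_j,u_k\rangle .$$
The same notation is used with an inner product in place of the pairing.

**Definition 1.** For $0\le\theta\le\pi/2$, let $\Lambda_\theta^n$ be the closed convex cone of real $n\times n$ matrices $L$ with nonpositive off-diagonal entries, zero row sums and zero column sums, such that
$$\cos\theta\,L^s+\mathrm i\sin\theta\,L^a\succeq0. \tag{1.1}$$
A set $\beta\subset V\times V^*$ is *$\theta$-cyclic* if $L[p,u]\ge0$ for all $n$, all $L\in\Lambda^n_\theta$ and all $(u_1,p_1),\dots,(u_n,p_n)\in\beta$.

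Thus $-L$ generates a Markov chain with uniform invariant measure, and (1.1) is a sector condition on that chain. The value $L[p,u]$ does not change when a common vector is added to all the $u_j$, or to all the $p_j$. Moreover,
$$L[p,u]=\sum_{j\ne k}|L_{jk}|\langle p_j,u_j-u_k\rangle,\qquad L[u,u]=\tfrac12\sum_{j\ne k}|L_{jk}|\,\|u_j-u_k\|^2. \tag{1.2}$$
In particular $L^s\succeq0$ automatically, so the cones $\Lambda^n_\theta$ decrease as $\theta$ increases.

Every circulation on a finite graph is a sum of cycles. Hence $\Lambda_0^n$ is generated by the matrices $I-P$, where $P$ permutes some of the indices cyclically, and "$0$-cyclic" means cyclically monotone. The cone $\Lambda^n_{\pi/2}$ consists of the symmetric elements of $\Lambda_0^n$, so "$\pi/2$-cyclic" means monotone.

Let $\mathcal E_0(V)$ be the set of proper, lower semicontinuous, convex functionals on $V$. A maximum of finitely many continuous affine functionals is called *polyhedral*. We use the theorem of [15] in the following form.

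**(R)** *If $p_j\in\partial\Phi(u_j)$ for $j=1,\dots,n$ and some $\Phi\in\mathcal E_0(V)$, then $L[p,u]\ge0$ for all $L\in\Lambda_0^n$. Conversely, these inequalities imply that $p_j\in\partial\Phi(u_j)$ for all $j$ and some polyhedral $\Phi$.*

A *skew contraction* is a linear operator $J$ with $J^*=-J$ and $\|J\|\le1$.

**Lemma 1.** *Let $x_1,\dots,x_n$ be vectors of a real Hilbert space, with Gram matrix $X$, and let $Y$ be a real skew matrix. Then $X+\mathrm iY\succeq0$ if and only if $Y_{jk}=(Jx_j,x_k)$ for some skew contraction $J$.*

*Moreover, if $J$ is a skew contraction, $\kappa\ge0$, and $Z$ is a real symmetric matrix with $Z\preceq L^s+\mathrm i\kappa L^a$, then*
$$L[(I+\kappa J)x,x]\ge Z[x,x]. \tag{1.3}$$

*Proof.* For $s,t\in\mathbb R^n$ put $a=\sum s_jx_j$ and $b=\sum t_jx_j$. The Hermitian form of $X+\mathrm iY$ at $s+\mathrm it$ equals $\|a\|^2+\|b\|^2-2s^TYt$. By scaling, it is nonnegative for all $s,t$ exactly when $|s^TYt|\le\|a\|\|b\|$ for all $s,t$. This says that $(Ja,b)=s^TYt$ defines a skew contraction on the span of the $x_j$. We extend it by zero on the orthogonal complement.

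With $Y_{jk}=(Jx_j,x_k)$, the difference of the two sides of (1.3) is $(L^s-Z):X+\kappa L^a:Y$. This is the trace of the product of the nonnegative Hermitian matrices $L^s-Z+\mathrm i\kappa L^a$ and $X+\mathrm iY$, so it is nonnegative. □

**Lemma 2.** *Let $0\le\kappa<\infty$, let $c$ be a real $n\times n$ matrix, and let $G$ be real symmetric with zero first row. Suppose that $L:c\ge Z:G$ whenever*
$$L\in\Lambda_0^n,\qquad Z\text{ is real symmetric},\qquad 0\preceq Z\preceq L^s+\mathrm i\kappa L^a. \tag{1.4}$$
*Then there are a real symmetric $X$ and a real skew $Y$, both with zero first row, such that*
$$X\succeq G,\qquad X+\mathrm iY\succeq0,\qquad L:(c-X-\kappa Y)\ge0\ \text{ for all }L\in\Lambda_0^n. \tag{1.5}$$
*Any such $X$ satisfies $X_{jj}\le c_{jj}+c_{11}-c_{1j}-c_{j1}$.*

*Proof.* The last assertion follows by testing (1.5) with the cycle on $\{1,j\}$. Together with $X+\mathrm iY\succeq0$, it bounds $X$ and $Y$ in terms of $c$. Therefore the pairs $(c',G')$ for which (1.5) is solvable form a closed convex cone $\mathcal C$.

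Suppose that $(c,G)\notin\mathcal C$. By separation there are a real matrix $L$ and a real symmetric $Z'$ with zero first row such that
$$L:c-Z':G<0\le L:c'-Z':G'\quad\text{for all }(c',G')\in\mathcal C .$$
We insert three kinds of pairs.

- The pairs $(c',0)$, with $c'$ in the dual cone of $\Lambda_0^n$, give $L\in\Lambda_0^n$.
- The pairs $(0,-P)$, where $P\succeq0$ has zero first row, give $Z'\succeq0$.
- The pairs $(X+\kappa Y,X)$, where $X+\mathrm iY\succeq0$ has zero first row, show that $L^s+\mathrm i\kappa L^a-Z'$ is nonnegative on $\{\zeta\in\mathbb C^n:\zeta_1=0\}$.

Let $Z$ be the symmetric matrix with zero row sums which agrees with $Z'$ outside the first row and column. The Hermitian forms of $Z$ and of $L^s+\mathrm i\kappa L^a$ are unchanged when a constant vector is added to $\zeta$. Hence (1.4) holds. Since $Z:G=Z':G>L:c$, this contradicts the hypothesis. □

We regard $\mathbb C^n$ as a real Hilbert space, with $(w,w')=\operatorname{Re}\bar w^Tw'$.

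**Lemma 3.** *Let $\theta<\pi/2$ and $\kappa=\tan\theta$. Suppose that $L[p,u]\ge0$ for all $L\in\Lambda_\theta^n$. Then there are $w_1,\dots,w_n\in\mathbb C^n$ with $|w_j|^2\le\langle p_j-p_1,u_j-u_1\rangle$ and*
$$L[p,u]-L[(1+\mathrm i\kappa)w,w]\ge0\quad\text{for all }L\in\Lambda_0^n. \tag{1.6}$$

*Proof.* Condition (1.4) implies $L\in\Lambda^n_\theta$, so Lemma 2 applies with $c_{jk}=\langle p_j,u_k\rangle$ and $G=0$. Factor $X_{jk}+\mathrm iY_{jk}=\bar w_j^Tw_k$. Then $((1+\mathrm i\kappa)w_j,w_k)=X_{jk}+\kappa Y_{jk}$. □

### 1.2. Problem statement.

We assume

**(H)** $A:V\to V^*$ is linear and bounded, and $\langle Av,v\rangle\ge\alpha\|v\|^2$ for all $v$, with $\alpha>0$.

For every maximal monotone $\beta\subset V\times V^*$, the map $(A+\beta)^{-1}$ is defined on all of $V^*$ and is Lipschitz with constant $1/\alpha$; see [6]. In particular this holds for the solution map $S(A,\Phi)=(A+\partial\Phi)^{-1}$ of (0.1), where $\Phi\in\mathcal E_0(V)$. A closed convex set $K$ is represented by its indicator $I_K$.

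**Definition 2.** Maps $S_\nu:V^*\to V$ *converge weakly* to $S$ if $S_\nu f\rightharpoonup Sf$ for every $f\in V^*$.

For equi-Lipschitz maps it suffices to check convergence on a dense set of loads. By a diagonal argument, an equi-Lipschitz sequence which is bounded at one load has a weakly convergent subsequence. The difficulty is to identify the limits.

**Definition 3.** Give $V$ the *energy inner product* $(x,y)=\frac12(\langle Ax,y\rangle+\langle Ay,x\rangle)$ and use it to identify $V^*$ with $V$. Then $A=I+N$ with $N^*=-N$. The *essential angle* $\theta(A)\in[0,\pi/2)$ is defined by
$$\tan\theta(A)=\inf\{\|N-C\|:\ C\text{ compact}\}.$$

We use this inner product for the rest of Section 1. Note that $\theta(A)=0$ exactly when $A-A^*$ is compact.

**Remark 1.** A scalar second-order operator on $H_0^1(\Omega)$, with $\Omega$ bounded and coefficients continuous on $\overline\Omega$, has angle zero. Indeed, smooth skew coefficients produce only first-order terms, and continuous ones are uniform limits of smooth ones.

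A single jump changes this. Let $\Omega\subset\mathbb R^2$ meet the line $x_2=0$, let $\kappa>0$, and put
$$\langle Au,v\rangle=\int_\Omega\nabla u\cdot\nabla v+\kappa\operatorname{sign}(x_2)(\partial_1u\,\partial_2v-\partial_2u\,\partial_1v).$$
Then $\|N\|\le\kappa$. Let $\chi$ be a cut-off function not identically zero on the line. The functions $u_\nu+\mathrm iv_\nu=\nu^{-1/2}\chi e^{\nu(\mathrm ix_1-|x_2|)}$ tend weakly, but not strongly, to zero, and $2(Nu_\nu,v_\nu)/(\|u_\nu\|^2+\|v_\nu\|^2)\to\kappa$. Hence $\tan\theta(A)=\kappa$. The system $-(1+\mathrm i\kappa)\Delta$ on $H_0^1(\Omega;\mathbb C)$ has the same angle in any dimension.

For loads $f=(f_1,\dots,f_n)$ put
$$\mathcal R_\theta(f)=\{u\in V^n:\ L[f-Au,u]\ge0\text{ for all }L\in\Lambda_\theta^n\}. \tag{1.7}$$
These sets increase with $\theta$ and are invariant under a common translation of the $u_j$. Cycles of length two give
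$$\alpha\|u_j-u_k\|\le\|f_j-f_k\|\quad\text{for }u\in\mathcal R_\theta(f), \tag{1.8}$$
where $\alpha=1$ in the energy norm. By (R), the set of attainable states is
$$\{(S(A,\Phi)f_1,\dots,S(A,\Phi)f_n):\ \Phi\in\mathcal E_0(V)\}=\mathcal R_0(f). \tag{1.9}$$

Let the cost $\mathcal L:V^n\to\mathbb R$ satisfy

**(E)** $\mathcal L$ is sequentially weakly lower semicontinuous, and $\mathcal L(v)\to\infty$ as $\|v\|\to\infty$.

**Problem $(\mathcal P_n)$.** Minimize $\mathcal L(S(A,\Phi)f_1,\dots,S(A,\Phi)f_n)$ over $\Phi\in\mathcal E_0(V)$.

### 1.3. Main result.

**Lemma 4.** *A map $S:V^*\to V$ equals $(A+\beta)^{-1}$ for a maximal monotone $\theta$-cyclic $\beta$ if and only if $(Sf_1,\dots,Sf_n)\in\mathcal R_\theta(f)$ for all $n$ and all $f$.*

*Proof.* Necessity is the definition. Conversely, $\beta=\{(Sf,f-ASf):f\in V^*\}$ is $\theta$-cyclic, hence monotone, and $S=(A+\beta)^{-1}$. Let $(v,q)$ be monotonically related to $\beta$, and put $f=Av+q$ and $u=Sf$. Then
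$$0\le\langle f-Au-q,u-v\rangle=-\langle A(u-v),u-v\rangle .$$
Thus $u=v$ and $(v,q)\in\beta$. □

**Lemma 5.** *If $\theta\ge\theta(A)$, then $\mathcal R_\theta(f)$ is sequentially weakly closed.*

*Proof.* It suffices to prove that $u\mapsto L[Au,u]$ is sequentially weakly lower semicontinuous for $L\in\Lambda^n_{\theta(A)}$. If $x^\nu\rightharpoonup0$ in $V^n$, then
$$L[A(u+x^\nu),u+x^\nu]=L[Au,u]+L[(I+N)x^\nu,x^\nu]+o(1).$$
Let $\kappa=\tan\theta(A)$ and $\varepsilon>0$. Choose a compact $C$ with $\|N-C\|\le\kappa+\varepsilon$. Replacing $C$ by its skew part, we get $N=C+\kappa J+\varepsilon J$ with a skew contraction $J$. Now $Cx_j^\nu\to0$, and $L[(I+\kappa J)x^\nu,x^\nu]\ge0$ by (1.3) with $Z=0$. The remaining term is $O(\varepsilon)$ uniformly in $\nu$. Let $\varepsilon\to0$. □

**Lemma 6.** *Let $u\in\mathcal R_{\theta(A)}(f)$ and $p_j=f_j-Au_j$. For every finite $F\subset V$ and every $\varepsilon>0$ there are a polyhedral $\Phi$ and vectors $y_j\perp F$ such that*
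$$\|y_j\|^2\le\langle p_j-p_1,u_j-u_1\rangle,\qquad\|S(A,\Phi)f_j-u_j-y_j\|\le\varepsilon\|y_j\|.$$

*Proof.* Let $\kappa=\tan\theta(A)$ and take the $w_j$ of Lemma 3. The number $\kappa$ is the top of the essential spectrum of $|N|=(-N^2)^{1/2}$. Hence the spectral subspace $V_\varepsilon$ of $|N|$ for $[\kappa-\varepsilon,\kappa+\varepsilon]$ is infinite-dimensional. It is invariant under $N$.

On $V_\varepsilon$ there is an operator $U$ with
$$U^*=-U,\qquad U^2=-I,\qquad\|N-\kappa U\|\le\varepsilon .$$
If $\kappa>0$, we may assume $\varepsilon<\kappa$ and take $U=N|N|^{-1}$. If $\kappa=0$, any $U$ with the first two properties will do.

With $U$ as multiplication by $\mathrm i$, the space $V_\varepsilon$ is a complex Hilbert space. The vectors $x\in V_\varepsilon$ such that $x$ and $Ux$ are orthogonal to $F$ and to all $u_j,p_j$ form a complex subspace of finite codimension. Let $E$ be a complex-linear isometry of $\mathbb C^n$ into this subspace. Put
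$$y_j=Ew_j,\qquad z_j=u_j+y_j,\qquad q_j=p_j-(I+\kappa U)y_j .$$
Then $(q_j,z_k)=(p_j,u_k)-((1+\mathrm i\kappa)w_j,w_k)$. By (1.6) and (R) there is a polyhedral $\Phi$ with $q_j\in\partial\Phi(z_j)$ for all $j$. Finally,
$$Az_j+q_j=f_j+(N-\kappa U)y_j ,$$
and $S(A,\Phi)$ is nonexpansive in the energy norm. This gives the estimate. □

**Theorem 1.** *Assume* (H) *and let $\theta=\theta(A)$.*

1. *For any loads $f_1,\dots,f_n$, the weak limits of sequences of attainable states* (1.9) *are exactly the elements of $\mathcal R_\theta(f)$.*
2. *A map $S:V^*\to V$ is the weak limit of a sequence $S(A,\Phi_\nu)$, with $\Phi_\nu\in\mathcal E_0(V)$, if and only if $S=(A+\beta)^{-1}$ with $\beta$ maximal monotone and $\theta$-cyclic.*

*In both statements the approximating functionals can be taken polyhedral.*

*Proof.* Necessity follows from $\mathcal R_0(f)\subset\mathcal R_\theta(f)$ and Lemmas 5 and 4.

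For sufficiency in 1, apply Lemma 6 with $\varepsilon=1/\nu$ and with $F$ the first $\nu$ vectors of an orthonormal basis. The resulting $y_j^\nu$ are bounded, so they tend weakly to zero.

For 2, take a dense sequence $\{f_j\}$ in $V^*$, put $u_j=Sf_j$, and at stage $\nu$ apply Lemma 6 in the same way to the first $\nu$ loads. For each $j$ the bound on $y_j^\nu$ is independent of $\nu$. Hence $S(A,\Phi_\nu)f_j\rightharpoonup Sf_j$ for every $j$. All the maps are nonexpansive, so the convergence extends to every load. □

**Remark 2.** If $\theta(A)=0$, every limit is again of the form $S(A,\Phi)$, by [15]. If $\theta=\theta(A)>0$, the closure is much larger: $\beta=I+F$ is $\theta$-cyclic for *every* map $F:V\to V$ with Lipschitz constant at most $\sin\theta$.

To see this, let $L\in\Lambda_\theta^n$ and $\kappa=\tan\theta$. Lemma 1, with $X=L^s$ and $Y=\kappa L^a$, gives $L_{jk}=((I+\kappa^{-1}J)x_j,x_k)$. Since $\|I+\kappa^{-1}J\|\le1/\sin\theta$, expansion in an orthonormal basis of $V$ and (1.2) yield
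$$|L[Fu,u]|\le\frac{L[Fu,Fu]^{1/2}L[u,u]^{1/2}}{\sin\theta}\le L[u,u].$$

For example, let $a,b$ be orthonormal and $F(v)=\sin\theta\,\sin((v,a))\,b$. The skew part of $\beta'(v)$ is not constant, whereas a Hessian is symmetric. So $A+\beta$ is not of the form $A'+\partial\Phi$ for any bounded linear $A'$. Thus the class (0.1) is closed if and only if $A-A^*$ is compact.

**Theorem 2.** *Assume* (H). *Problem $(\mathcal P_n)$ has a solution for all loads and all costs satisfying* (E) *if and only if*
$$n\,\theta(A)\le\pi .$$

*Proof.* Write $\theta=\theta(A)$. For a cycle $L=I-P$ of length $r$, the eigenvalues of the matrix in (1.1) are, apart from additional zeros,
$$2\sin\frac{\pi k}{r}\,\sin\Big(\frac{\pi k}{r}+\theta\Big),\qquad k=0,\dots,r-1 .$$
They are nonnegative if $r\theta\le\pi$. So if $n\theta\le\pi$, then $\Lambda^n_\theta=\Lambda^n_0$. The nonempty set (1.9) is then sequentially weakly closed by Lemma 5, and $\mathcal L$ attains its minimum on it.

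Let $n\theta>\pi$. Identify a plane in $V$ with $\mathbb C$ and put
$$u_j=e^{2\pi\mathrm ij/n},\qquad p_j=e^{\mathrm i\theta}u_j,\qquad f_j=Au_j+p_j .$$
By (1.3), $u\in\mathcal R_\theta(f)$. On the other hand,
$$\sum_j(p_j,u_j-u_{j+1})=n\big(\cos\theta-\cos(\theta-2\pi/n)\big)<0,$$
so $u$ is not attainable. By Theorem 1 it is the weak limit of attainable states, which lie in some ball $\|v\|\le R$. Take a compact injective linear operator $C$ on $V$ and set
$$\mathcal L(v)=\sum_j\|C(v_j-u_j)\|^2+(\|v\|-R)^+ .$$
This cost is convex and satisfies (E). Its infimum over (1.9) is zero and is not attained. □

**Remark 3.** Different angles give different classes. Let $0<\theta<\theta'\le\pi/2$ and $n\theta\ge\pi$. Let $L_c$ be the $n$-cycle and $t=\tan\theta/\tan(\pi/n)\ge1$. Then $L=tL_c^s+L_c^a\in\Lambda_\theta^n$. For the polygon $u$ above,
$$L[e^{\mathrm i\theta'}u,u]=n\sin(2\pi/n)(\tan\theta\cos\theta'-\sin\theta')<0 .$$
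Hence rotation by $\theta'$ is $\theta'$-cyclic but not $\theta$-cyclic.

## 2. The Operator Depends on the Control Parameter

We return to the original inner product of $V$ and identify $V^*$ with $V$. For $0<\alpha\le M$, let $\mathcal A(\alpha,M)$ be the set of operators satisfying (H) and $\|A\|\le M$. These are the uniform bounds (H1), $3^\circ$ and $4^\circ$, of [12]. We assume no convergence of the operators or of the functionals.

**Theorem 3.** *Let $\kappa=\sqrt{M^2-\alpha^2}/\alpha$. A map $S:V\to V$ is the weak limit of a sequence $S(A_\nu,\Phi_\nu)$, with $A_\nu\in\mathcal A(\alpha,M)$ and $\Phi_\nu\in\mathcal E_0(V)$, if and only if*
$$\sum_{j,k}L_{jk}(f_j,Sf_k)\ge\alpha\sum_{j,k}Z_{jk}(Sf_j,Sf_k) \tag{2.1}$$
*for all $n$, all $f_1,\dots,f_n\in V$ and all pairs $(L,Z)$ satisfying* (1.4). *In particular, the limits form a convex set.*

*Proof.* Let $A\in\mathcal A(\alpha,M)$. For orthonormal $x,y$,
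$$(Ax,y)^2\le\|Ax\|^2-(Ax,x)^2\le\alpha^2\kappa^2 .$$
So the skew part of $A$ has norm at most $\alpha\kappa$. We can therefore write $A=\alpha(I+\kappa J)+P$, with $J$ a skew contraction and $P$ symmetric and nonnegative. If $u_j=S(A,\Phi)f_j$, then (R), (1.3) and $L^s\succeq0$ give
$$L[f,u]\ge L[Au,u]\ge\alpha Z[u,u].$$
Since $Z\succeq0$, the inequality between the outer terms is preserved by weak limits and by convex combinations.

Conversely, assume (2.1). Taking $L=Z$ to be a cycle of length two shows that $S$ is Lipschitz with constant $1/\alpha$. Let $\{f_j\}$ be dense in $V$, put $u_j=Sf_j$, and fix $n$. Since $Z$ in (1.4) has zero row sums, Lemma 2 applies to
$$c_{jk}=\alpha^{-1}(f_j,u_k),\qquad G_{jk}=(u_j-u_1,u_k-u_1),\qquad j,k\le n .$$
Choose $y_1,\dots,y_n\in V$ with Gram matrix $X-G$, orthogonal to all $u_k,f_k$ with $k\le n$ and to the first $n$ vectors of an orthonormal basis. The vectors $x_j=u_j-u_1+y_j$ have Gram matrix $X$. Lemma 1 gives a skew contraction $J$ with $(Jx_j,x_k)=Y_{jk}$.

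The operator $A_n=\alpha(I+\kappa J)$ belongs to $\mathcal A(\alpha,M)$. For $z_j=u_j+y_j$ we have
$$L[f-A_nz,z]=\alpha\,L:(c-X-\kappa Y)\ge0\quad\text{for all }L\in\Lambda_0^n .$$
By (R) there is $\Phi_n$ with $S(A_n,\Phi_n)f_j=u_j+y_j$ for $j\le n$. Finally $\|y_j\|^2\le X_{jj}\le\alpha^{-1}(f_j-f_1,u_j-u_1)$, independently of $n$. We conclude as in Theorem 1. □

For $M=\alpha$, the convexity statement reduces to Moreau's theorem [13] that proximal maps form a convex set.

## 3. Optimal Control of an Obstacle Problem (The coefficients and the obstacle depend on the control parameter)

The functionals constructed so far are nonlocal. We now show that local obstacle problems have the same limits.

### 3.1. Problem statement.

Let $\Omega\subset\mathbb R^d$ be bounded, open and connected. Throughout this section
$$d\ge3,\qquad m\ge2,\qquad V=H_0^1(\Omega;\mathbb R^m),\qquad\|v\|=\|\nabla v\|_{L_2}.$$
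Fix an operator $A$ satisfying (H), for instance $-\Delta$ or a coercive nonsymmetric elliptic system. Fix also $\omega\in[0,\pi/2]$.

The set $U_\omega$ of admissible controls consists of the pairs $e=(B,\psi)\in L_\infty(\Omega;\mathbb R^{m\times m})\times L_\infty(\Omega)$ such that
$$B^s\succeq0,\qquad\sin\omega\,B^s+\mathrm i\cos\omega\,B^a\succeq0\quad\text{a.e. in }\Omega, \tag{3.1}$$
and such that $K_\psi=\{v\in V:v^1\ge\psi\text{ a.e.}\}$ is nonempty. The obstacle acts only on the first component. Condition (3.1) puts the numerical range of $B$ in the sector of half-angle $\omega$. For $\omega=0$ the matrix $B$ is symmetric, and for $\omega=\pi/2$ its skew part is free. There is no common bound on the controls.

The state $u=S_ef\in K_\psi$ solves
$$\langle Au,v-u\rangle+\int_\Omega B\nabla u:\nabla(v-u)\ge\langle f,v-u\rangle\quad\text{for all }v\in K_\psi . \tag{3.2}$$
We write $\langle\mathcal Bu,v\rangle=\int_\Omega B\nabla u:\nabla v$, so that $S_e=S(A+\mathcal B,I_{K_\psi})$. All these maps have Lipschitz constant $1/\alpha$.

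**Problem $(\mathcal Q_n)$.** Given loads $f_j\in V^*$ and targets $z_j^d\in L_2(\Omega;\mathbb R^m)$, minimize $\sum_{j=1}^n\|S_ef_j-z_j^d\|_{L_2}^2$ over $e\in U_\omega$.

From now on
$$\theta=\max\{\theta(A),\omega\},\qquad\overline{\mathcal R}_\theta(f)=\{u\in L_2(\Omega;\mathbb R^m)^n:\ (u_j-u_1)_{j=1}^n\in\mathcal R_\theta(f)\}.$$

We use the following stability theorem of Mosco [14]; see also the proof of Theorem 1 in [12].

**(M)** *Let $A_0$ satisfy* (H) *and let $\Phi_\nu,\Phi\in\mathcal E_0(V)$. Suppose that $v_\nu\rightharpoonup v$ implies $\Phi(v)\le\liminf\Phi_\nu(v_\nu)$, and that every $v$ is the strong limit of a sequence with $\Phi_\nu(v_\nu)\to\Phi(v)$. Then $S(A_0,\Phi_\nu)f\to S(A_0,\Phi)f$ strongly for every $f$.*

The hypothesis of (M) is called Mosco convergence. For sets it refers to their indicators.

### 3.2. Approximation by obstacle problems.

**Lemma 7.** *Let $u\in\mathcal R_\theta(f)$ and $\varepsilon>0$. There are a bounded matrix field $B_0$ satisfying* (3.1) *and a polyhedral $\Phi$ such that $\|S(A+\mathcal B_0,\Phi)f_j-u_j\|_{L_2}<\varepsilon$ for all $j$.*

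*Proof.* If $\theta=\theta(A)$, take $B_0=0$ and use Theorem 1 and the compact embedding $V\subset L_2$.

Next let $\theta=\omega<\pi/2$. Put $\kappa=\tan\omega$ and $p_j=f_j-Au_j$, and take the $w_j$ of Lemma 3. Identify the first two components of $\mathbb R^m$ with $\mathbb C$. Let $J_0$ act as multiplication by $\mathrm i$ on them and as zero on the others. For $t>0$ and a ball $D\subset\Omega$, the field $B_0=t1_D(I+\kappa J_0)$ satisfies (3.1).

Give $C_c^\infty(D;\mathbb C)\subset V$ the norm $t^{1/2}\|\nabla v\|_{L_2}$. The common kernel of the real functionals $v\mapsto\langle p_j,v\rangle$ and $v\mapsto\langle\mathcal B_0v,u_j\rangle$ contains a complex subspace of finite codimension. Let $E$ be a complex-linear isometry of $\mathbb C^n$ into that subspace. Put
$$z_j=u_j+Ew_j,\qquad q_j=p_j-\mathcal B_0Ew_j .$$
Then $\langle q_j,z_k\rangle=\langle p_j,u_k\rangle-((1+\mathrm i\kappa)w_j,w_k)$. By (1.6) and (R), $q_j\in\partial\Phi(z_j)$ for a polyhedral $\Phi$. Moreover,
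$$(A+\mathcal B_0)z_j+q_j=f_j+AEw_j+\mathcal B_0u_j,$$
$$\|Ew_j\|=t^{-1/2}|w_j|,\qquad\|\mathcal B_0u_j\|_{V^*}\le t(1+\kappa)\|\nabla u_j\|_{L_2(D)} .$$
Choose first $t$ large and then $D$ small. The Lipschitz bound $1/\alpha$ gives the assertion.

Finally let $\omega=\pi/2$. By (1.8) we may assume that the loads are distinct. The set $\mathcal R_{\pi/2}(f)$ is defined by
$$\langle f_j-f_k-A(u_j-u_k),u_j-u_k\rangle\ge0,\qquad j\ne k .$$
The left sides are concave in $u$ and positive at $u_j=\frac12A^{-1}f_j$. After an arbitrarily small change of $u$, we may therefore assume that they are all positive.

Then $u\in\mathcal R_{\omega'}(f)$ for some $\omega'<\pi/2$. Otherwise there would be $\omega_\nu\to\pi/2$ and $L_\nu\in\Lambda^n_{\omega_\nu}$ of norm one with $L_\nu[f-Au,u]<0$. A cluster point would be a nonzero symmetric $L\in\Lambda_0^n$ with $L[f-Au,u]\le0$, which the strict inequalities exclude. Now apply the preceding construction with $\omega'$. □

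A *strict polyhedron* is a set
$$K=\{v\in V:\ \langle g_l,v\rangle\ge c_l,\ l=1,\dots,r\},\qquad g_l\in V^*,\ c_l\in\mathbb R, \tag{3.3}$$
such that some $v$ satisfies all the inequalities strictly.

**Lemma 8.** *Let $A_0$ satisfy* (H), *let $\Phi$ be polyhedral, and let $f_1,\dots,f_n\in V^*$ and $\varepsilon>0$. There is a strict polyhedron $K$ with $\|S(A_0,I_K)f_j-S(A_0,\Phi)f_j\|_{L_2}<\varepsilon$ for all $j$.*

*Proof.* Put $z_j=S(A_0,\Phi)f_j$ and $q_j=f_j-A_0z_j\in\partial\Phi(z_j)$. Consider the vectors $y$ which annihilate the finitely many slopes of $\Phi$ and satisfy $\langle A_0y,z_j\rangle=0$ for all $j$. They form a closed subspace of finite codimension. By compactness of the embedding, it contains vectors with $\langle A_0y,y\rangle=1$ and arbitrarily small $L_2$-norm.

For such a $y$ and for $R>0$ put
$$\Psi(v)=\Phi(v)+R^2-R\langle A_0y,v\rangle,\qquad K=\{\Psi\le0\},\qquad v_j=z_j+\Big(R+\frac{\Phi(z_j)}R\Big)y .$$
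The functional $\Phi$ is invariant under translations along $y$. Hence $\Psi(sy)<0$ for large $s$, so $K$ is a strict polyhedron. For the same reason $\Psi(v_j)=0$ and
$$q_j-RA_0y\in\partial\Psi(v_j)\subset\partial I_K(v_j).$$
Therefore
$$v_j=S(A_0,I_K)\big(f_j+R^{-1}\Phi(z_j)A_0y\big).$$
Since $\|y\|\le\alpha^{-1/2}$, we obtain $\|S(A_0,I_K)f_j-v_j\|\le C/R$, with $C$ independent of $y$ and $R$. Choose first $R$ large, and then $y$ so that all $\|v_j-z_j\|_{L_2}$ are small. □

**Lemma 9.** *Let $A_0$ satisfy* (H), *let $K$ be a strict polyhedron, and let $f_1,\dots,f_n\in V^*$ and $\varepsilon>0$. There is $(B,\psi)\in U_0$ with*
$$\|S(A_0+\mathcal B,I_{K_\psi})f_j-S(A_0,I_K)f_j\|<\varepsilon\quad\text{for all }j .$$

*Proof.* We make finitely many successive approximations in the sense of Mosco. By (M), each changes the $n$ states as little as we wish. The values of $v$ will be read on small balls, and thin wires will add them up to produce the left sides of (3.3).

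*Step 1. The balls.* Points satisfying (3.3) strictly are dense in $K$. This has the following consequence. Suppose that $g_l^\nu\to g_l$ in $V^*$, and that $V_\nu$ are closed subspaces with $\operatorname{dist}(v,V_\nu)\to0$ for every $v$. Then
$$\{v\in V_\nu:\ \langle g_l^\nu,v\rangle\ge c_l\text{ for all }l\}\to K\quad\text{in the sense of Mosco.} \tag{3.4}$$

Let $\mathbf e_1$ be the first coordinate vector of $\mathbb R^m$. An element of $V$ which annihilates all test functions of integral zero is constant, hence zero. So the test functions of integral $\mathbf e_1$ are dense in $V^*$. By (3.4) we may assume that $g_l\in C_c^\infty(\Omega;\mathbb R^m)$ and $\int g_l=\mathbf e_1$.

Let $0<\delta<1/4$. Let $Q_1,\dots,Q_T$ be the closed cubes of a grid of mesh $h$ which lie in $\Omega$. Let $x_k$ be the centre of $Q_k$ and $D_k$ the open ball of radius $\delta h$ about $x_k$. Denote by $V'$ the subspace of those $v\in V$ which equal a constant $\xi_k(v)$ on each $D_k$.

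For $v\in C_c^\infty(\Omega;\mathbb R^m)$, the function $v+\sum_k\chi_k(v(x_k)-v)$ belongs to $V'$, where $\chi_k$ is a standard cut-off between $D_k$ and the ball of twice its radius. The gradient of the correction is bounded independently of $h$ and $\delta$, and its support has measure $O(\delta^d)$. Hence $\operatorname{dist}(v,V')\le C_v\delta^{d/2}$.

Put $\tau_{lk}=\int_{Q_k}g_l$. For small $h$ we have $\sum_k\tau_{lk}=\mathbf e_1$. With $\delta$ fixed and $h\to0$, the functions $\sum_k\tau_{lk}1_{D_k}/|D_k|$ are uniformly bounded and converge to $g_l$ in distributions. They therefore converge strongly in $V^*$. Taking $\delta$ small and then $h$ small, we may by (3.4) replace $K$ with the nonempty set
$$K'=\Big\{v\in V':\ \sum_k\tau_{lk}\cdot\xi_k(v)\ge c_l,\ l=1,\dots,r\Big\}.$$

Put $\eta_{lk}=\tau_{l1}+\dots+\tau_{lk}$, so that $\eta_{lT}=\mathbf e_1$. Since $m\ge2$, arbitrarily small changes of $\eta_{l,T-1},\dots,\eta_{l1}$ ensure that
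$$\eta_{l,k-1}\text{ and }\tau_{lk}=\eta_{lk}-\eta_{l,k-1}\text{ are linearly independent},\qquad2\le k\le T. \tag{3.5}$$
We include these changes in the approximation (3.4).

*Step 2. The wires.* Choose distinct points $y_{lk}$ in the connected open set $\Omega'=\Omega\setminus\bigcup\overline D_k$. Draw simple polygonal arcs $\gamma$, each with a label $\eta_\gamma\in\mathbb R^m$:

- an arc from a point of $\partial D_k$ to $y_{lk}$, labelled $\tau_{lk}$;
- for $k\ge2$, an arc from $y_{l,k-1}$ to $y_{lk}$, labelled $\eta_{l,k-1}$.

The arcs lie in $\Omega'$, except for their ends on the spheres. Since $d\ge3$, we can choose them in general position, so that they meet only at common endpoints $y_{lk}$.

For small $\rho>0$ let $W_\gamma^\rho\subset\Omega$ be the open $\rho$-neighbourhood of $\gamma$, and let $P_l^\rho$ be the ball of radius $\rho$ about $y_{lT}$. These balls are disjoint. Define
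$$K^\rho=\{v\in V':\ \nabla(\eta_\gamma\cdot v)=0\text{ in }W_\gamma^\rho\text{ for all }\gamma,\quad v^1\ge c_l\text{ in }P_l^\rho\text{ for all }l\}.$$
These sets are closed and convex, and they increase as $\rho$ decreases.

Let $v\in K^\rho$. Each $W^\rho_\gamma$ is connected, so $\eta_\gamma\cdot v$ is constant on it. Induction on $k$, using $\eta_{lk}=\eta_{l,k-1}+\tau_{lk}$, gives
$$\eta_{lk}\cdot v=\sum_{k'\le k}\tau_{lk'}\cdot\xi_{k'}(v)\quad\text{a.e. in the ball of radius }\rho\text{ about }y_{lk}. \tag{3.6}$$
For $k=T$ the left side is $v^1$. Hence $K^\rho\subset K'$.

We claim that $\bigcup_\rho K^\rho$ is dense in $K'$. Let $v\in K'$ and $\xi_k=\xi_k(v)$. Truncating the components at a high level does not change the $\xi_k$, so we may assume that $v$ is bounded. Put $\zeta_{l1}=\xi_1$. By (3.5) we can choose successively $\zeta_{lk}\in\mathbb R^m$ with
$$\tau_{lk}\cdot\zeta_{lk}=\tau_{lk}\cdot\xi_k,\qquad\eta_{l,k-1}\cdot\zeta_{lk}=\eta_{l,k-1}\cdot\zeta_{l,k-1}.$$
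As in (3.6), the first component of $\zeta_{lT}$ is $\sum_k\tau_{lk}\cdot\xi_k\ge c_l$.

Call the balls $\overline D_k$ and the points $y_{lk}$ *nodes*, and assign to them the values $\xi_k$ and $\zeta_{lk}$. The two end values of each arc $\gamma$ have the same scalar product with $\eta_\gamma$. Take small neighbourhoods of the nodes, with disjoint closures, each closure meeting only the arcs that end at that node. On them let $z$ equal the assigned value.

Near an arc with end values $a,b$, put $z=(1-\varphi)a+\varphi b$. Here $\varphi$ is smooth, equal to $0$ on the neighbourhood of the first node and to $1$ on that of the second. Sufficiently thin neighbourhoods of different arcs meet only inside the neighbourhoods of the nodes. So $z$ is well defined and smooth, with $z$ and $\nabla z$ bounded, on an open set $O\subset\Omega$ containing all nodes and arcs. By construction $\eta_\gamma\cdot z$ is constant near $\gamma$.

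The union $\Gamma$ of the arcs has zero capacity, because $d\ge3$. Hence there are $\chi_\nu\in C_c^\infty(O)$ with $0\le\chi_\nu\le1$, equal to $1$ near $\Gamma$, and tending to zero in $H^1$. Put
$$v_\nu=v+\chi_\nu(z-v).$$
This function equals $\xi_k$ on $D_k$ and equals $z$ near $\Gamma$. So it lies in $K^\rho$ for small $\rho$. Also
$$\nabla(v_\nu-v)=(z-v)\otimes\nabla\chi_\nu+\chi_\nu\nabla(z-v)\to0\quad\text{in }L_2,$$
by boundedness of $z-v$ and dominated convergence. This proves the claim. Thus $K^\rho\to K'$ in the sense of Mosco, and we fix a small $\rho$.

*Step 3. The coefficients and the obstacle.* Put
$$B_1=\sum_k1_{D_k}I+\sum_\gamma1_{W_\gamma^\rho}\,\eta_\gamma\otimes\eta_\gamma .$$
Let $\psi_\infty=c_l$ on $P_l^\rho$ and $\psi_\infty=-\infty$ elsewhere. As $s\to\infty$, the functionals
$$v\mapsto\frac s2\int_\Omega B_1\nabla v:\nabla v+I_{K_{\psi_\infty}}(v)$$
converge to $I_{K^\rho}$ in the sense of Mosco. Indeed, they are nonnegative and vanish on $K^\rho$, and any weak limit of a sequence on which they stay bounded belongs to $K^\rho$. Fix a large $s$ and put $B=sB_1$. The corresponding solution map is $S(A_0+\mathcal B,I_{K_{\psi_\infty}})$.

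Finally let $\psi_t=\max\{\psi_\infty,-t\}$. The sets $K_{\psi_t}$ increase with $t$. Their union is dense in $K_{\psi_\infty}$, as one sees by replacing $v^1$ with $\max\{v^1,-t\}$. A last application of (M) allows us to take $\psi=\psi_t$ with $t$ large. □

### 3.3. Relaxation theorem.

**Theorem 4.** *Let $d\ge3$ and $m\ge2$, assume* (H), *and let $\theta=\max\{\theta(A),\omega\}$.*

1. *For any loads, the $L_2$-closure of $\{(S_ef_1,\dots,S_ef_n):e\in U_\omega\}$ is $\overline{\mathcal R}_\theta(f)$.*
2. *A map $S:V^*\to V$ satisfies $S_{e_\nu}f\to Sf$ in $L_2$ for all $f$, for some sequence $e_\nu\in U_\omega$, if and only if $S=(A+\beta)^{-1}$ with $\beta$ maximal monotone and $\theta$-cyclic. For $\omega=\pi/2$ every maximal monotone $\beta$ occurs.*
3. *The infimum in $(\mathcal Q_n)$ equals*
$$\min\Big\{\sum_j\|u_j-z_j^d\|_{L_2}^2:\ u\in\overline{\mathcal R}_\theta(f)\Big\}, \tag{3.7}$$
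*and this minimum is attained.*
4. *Suppose also that $\arctan\|N\|\le\theta$, with $N$ and its norm as in Definition 3. Then $\overline{\mathcal R}_\theta(f)$ is convex,* (3.7) *has exactly one minimizer, and the states of every minimizing sequence of $(\mathcal Q_n)$ converge to it in $L_2$.*

*Proof.* 1. Let $L\in\Lambda_\theta^n\subset\Lambda_\omega^n$, let the matrix $B$ satisfy (3.1), and let $\xi_1,\dots,\xi_n\in\mathbb R^m$. The matrices $X_{jk}=B^s\xi_j\cdot\xi_k$ and $Y_{jk}=B^a\xi_j\cdot\xi_k$ satisfy $X\succeq0$ and $\sin\omega\,X+\mathrm i\cos\omega\,Y\succeq0$. For $0<\omega<\pi/2$, pairing the latter matrix with $\cos\omega\,L^s+\mathrm i\sin\omega\,L^a$ gives
$$L[B\xi,\xi]=L^s:X+L^a:Y\ge0 .$$
This also holds for $\omega=0$, where $Y=0$, and for $\omega=\pi/2$, where $L^a=0$.

Apply this to the partial derivatives of $u_j=S_ef_j$ and integrate. Together with (R), it gives
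$$L[f-Au,u]\ge L[\mathcal Bu,u]\ge0 .$$
So all attainable states lie in $\mathcal R_\theta(f)$.

The set $\overline{\mathcal R}_\theta(f)$ is sequentially weakly closed in $L_2$. Indeed, along a weakly convergent sequence the differences $u_j-u_1$ are bounded in $V$ by (1.8). They therefore converge weakly in $V$, and Lemma 5 applies. This proves one inclusion.

For the other, $\mathcal R_\theta(f)$ is $L_2$-dense in $\overline{\mathcal R}_\theta(f)$, because it is translation invariant and $V$ is dense in $L_2$. Given $u\in\mathcal R_\theta(f)$, apply Lemma 7, and then Lemmas 8 and 9 with $A_0=A+\mathcal B_0$. The control $e=(B_0+B,\psi)$ belongs to $U_\omega$, and its states are as close to $u$ in $L_2$ as we wish.

2. Necessity follows from assertion 1 and Lemma 4, since $\overline{\mathcal R}_\theta(f)\cap V^n=\mathcal R_\theta(f)$. Conversely, let $\{f_j\}$ be dense in $V^*$. By assertion 1 there are $e_\nu$ with $\|S_{e_\nu}f_j-Sf_j\|_{L_2}<1/\nu$ for $j\le\nu$. The common Lipschitz bound extends the convergence to all loads.

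3. The two infima agree by assertion 1. The minimum is attained because the cost is coercive and weakly lower semicontinuous in $L_2$, and $\overline{\mathcal R}_\theta(f)$ is nonempty and sequentially weakly closed.

4. For $L\in\Lambda^n_\theta$ the quadratic form $u\mapsto L[Au,u]$ is nonnegative. This follows from (1.3) if $\theta<\pi/2$, and from the symmetry of $L$ if $\theta=\pi/2$. The form is therefore convex, and so are $\mathcal R_\theta(f)$ and $\overline{\mathcal R}_\theta(f)$. Problem (3.7) is then a projection onto a closed convex set in a Hilbert space. Its solution is unique and every minimizing sequence converges to it. □

**Remark 4.** Assertion 4 applies to every symmetric $A$, and to $A=-(1+\mathrm i\kappa)\Delta$ with $m=2$.

The restriction $m\ge2$ cannot be dropped. For $m=1$ and $A=-\Delta$, the maps $S_e$ and their limits preserve order, whereas $S(A,I_K)$ with $K=\{v:\int_\Omega v=0\}$ does not. We make no assertion for $d=2$, or for controls subject to a common bound on $B$.
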